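# A short convergence proof for the relaxed acceleration two-sweep modulus-based matrix splitting iteration method for linear complementarity problems with $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Zhang, Chen and Han proved that their NRATMMS iteration method for the linear complementarity problem converges when the system matrix is an $H_+$-matrix, the two splittings are an $H$-compatible splitting and an $M$-splitting, and the parameters satisfy certain weighted row inequalities. We give a short, self-contained proof of this theorem. It consists of one matrix inequality, an estimate in a single row, and Banach's fixed point theorem, and it needs no spectral theory and no case distinction. The same argument yields existence and uniqueness of the solution and an explicit error bound, and it allows the second splitting to be any $H$-compatible splitting. Their eight-case theorem on the accelerated overrelaxation version follows from one further calculation.

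**Keywords:** linear complementarity problem; modulus-based matrix splitting iteration method; two-sweep iteration; $H_+$-matrix; convergence analysis

**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z\in\mathbb R^n$ with

$$
z\ge0,\qquad w=Az+q\ge0,\qquad z^\top w=0. \tag{1.1}
$$

Quadratic programs, bimatrix games and discretized free boundary problems all lead to problems of this form [1].

For large sparse problems, Bai [2] introduced the modulus-based matrix splitting (MMS) iteration method, which works with an auxiliary variable. Wu and Li [3] gave a two-sweep version, in which each iterate depends on the previous two. Li, Wang and Liu [4] added a second splitting and a relaxation parameter. The auxiliary variable can also be avoided: extending a formulation of Bai and Tong [5], Wu and Li [6] based their new MMS method on the equation

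$$
(\Omega+A)z=|(A-\Omega)z+q|-q, \tag{1.2}
$$

where $\Omega$ is a positive diagonal matrix. Yu, Zhang, Chen and Han [7] applied the two-sweep and relaxation techniques to (1.2) and obtained the new relaxed acceleration two-sweep MMS (NRATMMS) iteration method. Their main result, [7, Theorem 3.1], gives sufficient conditions for its convergence when $A$ is an $H_+$-matrix. A companion result, [7, Theorem 3.2], treats the accelerated overrelaxation (AOR) version.

The proof in [7], which follows the same pattern as that in [4], is the only one we know. It takes the existence of a solution from the literature and bounds the error by a block matrix of order $2n$. It then estimates the spectral radius of that matrix using a lemma of Shen and Huang [8], the bound $|B^{-1}|\le\langle B\rangle^{-1}$, monotonicity of the spectral radius, two facts about $M$-matrices, and a norm inequality of Hu [9]. Four separate calculations finish the main theorem, and the AOR theorem needs a further division into cases. For a related one-sweep method, Sengar, Kumar and Deepmala [10, Theorem 4.4] recently gave a weighted criterion of the same shape as (3.2) below. Their proof also passes through inverse bounds and spectral radii.

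The goal of this paper is to prove the two theorems of [7] without this apparatus. We leave the iteration in implicit form and look only at the row in which the weighted error is largest. No inverse has to be estimated, and both earlier iterates are handled at once. The cases disappear when the parameters are expressed through the two maxima in (3.4).

The devices themselves are classical. Selecting the largest component is the standard argument for diagonally dominant matrices, as in Varah [11], and the ratio in (3.3) is the one in Hu's inequality, which [7] uses to bound a spectral radius. Contraction conditions of maximum type for multistep iterations were studied by Ćirić and Prešić [12]. Weighted maximum norms and Banach's theorem are applied to projected splitting methods in [13, Section 5]. Our contribution is the resulting direct proof, for which the only theorem we quote is Banach's.

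Section 2 fixes the notation. Section 3 recalls the method and contains the convergence proofs. Section 4 works out two examples, and Section 5 concludes.

## 2. Preliminaries

Absolute values, maxima and inequalities of vectors and matrices are taken entrywise. A strict inequality between diagonal matrices refers to their diagonal entries. We write $e=(1,\dots,1)^\top$, $D_X$ for the diagonal part of a square matrix $X$, and $\rho(X)$ for its spectral radius. The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. For a vector $v>0$, the weighted maximum norm is

$$
\|x\|_v=\max_{1\le i\le n}\frac{|x_i|}{v_i},\qquad\text{so that}\qquad |x|\le\|x\|_v\,v .
$$

A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a nonsingular $Z$-matrix with nonnegative inverse. We call $A$ an $H_+$-matrix if $D_A>0$ and $\langle A\rangle$ is an $M$-matrix. A splitting $A=M-N$ is an $M$-splitting if $M$ is an $M$-matrix and $N\ge0$. It is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

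**Lemma 1.** *Let $D_A>0$. Then every $M$-splitting of $A$ is $H$-compatible, and every $H$-compatible splitting $A=M-N$ has $D_M>0$.*

*Proof.* In an $M$-splitting, $A$ and $M$ are $Z$-matrices and $D_M\ge D_A>0$. Hence $\langle M\rangle-|N|=M-N=A=\langle A\rangle$. In an $H$-compatible splitting, $|m_{ii}|-|n_{ii}|=a_{ii}>0$. Hence $m_{ii}$ has the sign of $m_{ii}-n_{ii}=a_{ii}$. □

## 3. The method and convergence

**Algorithm 3.1.** ([7]) **(The NRATMMS iteration method)** *Take two splittings $A=M_1-N_1=M_2-N_2$, a parameter $\theta\ge0$, and nonnegative diagonal matrices $\Omega_1,\dots,\Omega_4$ with*

$$
\Omega:=\Omega_1-\Omega_2=\Omega_3-\Omega_4
$$

*and with $B:=\Omega_1+M_1$ nonsingular. Starting from $z^0,z^1\in\mathbb R^n$, compute $z^{k+1}=T(z^k,z^{k-1})$ for $k\ge1$, where*

$$
B\,T(x,y)=(N_1+\Omega_2)\,[\theta x+(1-\theta)y]+\big|(M_2-\Omega_3)x+(\Omega_4-N_2)y+q\big|-q. \tag{3.1}
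$$

We keep this setting throughout. Adding up the absolute values of the coefficients of $x$ and $y$ in (3.1) gives the nonnegative matrix

$$
R=(\theta+|1-\theta|)\,|N_1+\Omega_2|+|M_2-\Omega_3|+|\Omega_4-N_2| .
$$

**Lemma 2.** *Suppose that $D_B>0$ and that some vector $v>0$ satisfies*

$$
Rv<\langle B\rangle v. \tag{3.2}
$$

*Then LCP$(A,q)$ has exactly one solution $z^*$, and for all $z^0,z^1\in\mathbb R^n$,*

$$
\|z^k-z^*\|_v\le\lambda^{\lfloor k/2\rfloor}\max_{j=0,1}\|z^j-z^*\|_v,
\qquad
\lambda:=\max_{1\le i\le n}\frac{(Rv)_i}{(\langle B\rangle v)_i}<1. \tag{3.3}
$$

*Proof.* Let $u=T(x,y)-T(x',y')$ and $\delta=\max\{\|x-x'\|_v,\|y-y'\|_v\}$. By (3.1) and the triangle inequality, $|Bu|\le\delta Rv$. Choose $i$ with $|u_i|=\|u\|_v\,v_i$. Then

$$
\|u\|_v\,(\langle B\rangle v)_i\le b_{ii}|u_i|-\sum_{j\ne i}|b_{ij}||u_j|\le|(Bu)_i|\le\delta\,(Rv)_i .
$$

Since $\langle B\rangle v>Rv\ge0$, this gives $\|u\|_v\le\lambda\delta$.

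In particular, $z\mapsto T(z,z)$ is a contraction of $\mathbb R^n$, so by Banach's theorem it has a unique fixed point $z^*$. The same estimate gives

$$
\|z^{k+1}-z^*\|_v\le\lambda\max\{\|z^k-z^*\|_v,\ \|z^{k-1}-z^*\|_v\},
$$

and (3.3) follows by induction.

It remains to identify the fixed points. With $w=Az+q$, the equation $z=T(z,z)$ reads $w+\Omega z=|w-\Omega z|$, that is, $\min\{w,\Omega z\}=0$. This is equivalent to (1.1) provided that $\Omega>0$. Now (3.2) forces $D_B>D_R$. Subtracting the diagonal of $N_1+\Omega_2$ from both sides gives $D_A+\Omega>|D_A-\Omega|$, so indeed $\Omega>0$. □

To verify (3.2), put

$$
\tau=\max\{\theta-1,\,0\},\qquad \Gamma=\max\{\Omega_4,\ D_{M_2}-\Omega\}. \tag{3.4}
$$

Note that $\theta+|1-\theta|=1+2\tau$. The following theorem contains the main theorem of [7], as Remark 3.1 makes explicit.

**Theorem 3.1.** *Let $A$ be an $H_+$-matrix and let $A=M_1-N_1$ be $H$-compatible. Let $A=M_2-N_2$ be an $M$-splitting or, more generally, $H$-compatible. Suppose that some vector $v>0$ satisfies*

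$$
(\langle A\rangle-\Gamma)\,v>\tau\,(|N_1|+\Omega_2)\,v. \tag{3.5}
$$

*Then, for any two initial vectors, Algorithm 3.1 converges to the unique solution of LCP$(A,q)$, with the error bound (3.3).*

*Proof.* By Lemma 1, both splittings are $H$-compatible and $D_{M_1},D_{M_2}>0$. Thus $D_B>0$ and $\langle B\rangle=\Omega_1+\langle M_1\rangle$. Separating the diagonal of $M_2$ and using $|a-b|+a=2\max\{a,b\}-b$, we obtain

$$
\begin{aligned}
|M_2-\Omega_3|+|\Omega_4-N_2|
&\le|D_{M_2}-\Omega_3|+D_{M_2}-\langle M_2\rangle+\Omega_4+|N_2|\\
&=2\max\{D_{M_2},\Omega_3\}-\Omega-\langle A\rangle\\
&=2\Gamma+\Omega-\langle A\rangle .
\end{aligned}
$$

Since $|N_1+\Omega_2|\le|N_1|+\Omega_2$ and $\Omega_1-\Omega_2=\Omega$, it follows that

$$
\langle B\rangle-R\ \ge\ \langle A\rangle+\big(\langle M_1\rangle-|N_1|\big)-2\Gamma-2\tau\,(|N_1|+\Omega_2). \tag{3.6}
$$

Here $\langle M_1\rangle-|N_1|=\langle A\rangle$. So (3.5) gives $(\langle B\rangle-R)v>0$, and Lemma 2 applies. □

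**Remark 3.1.** In [7, Theorem 3.1] the second splitting is an $M$-splitting, and $v=Ve$ for a positive diagonal matrix $V$ such that $(\Omega_1+\langle M_1\rangle)V$ is strictly diagonally dominant. With

$$
h=\begin{cases}(\langle A\rangle-\Omega_4)v,&\text{if }\Omega_3\ge D_{M_2},\\ (\langle A\rangle+\Omega-D_{M_2})v,&\text{if }\Omega_3<D_{M_2},\end{cases}
$$

the hypothesis there is one of the following, where a quotient with zero denominator is read as $+\infty$:

(i) $0<\theta\le1$ and $h>0$;

(ii) $\theta>1$, $h>0$ and $\displaystyle\theta<1+\min_{1\le i\le n}\frac{h_i}{[(|N_1|+\Omega_2)v]_i}$.

In both lines of its definition, $h=(\langle A\rangle-\Gamma)v$. Hence (i) is (3.5) with $\tau=0$, and (ii) is (3.5) with $\tau=\theta-1$. The theorem of [7] therefore follows in full.

Theorem 3.1 is slightly more general. It needs no separate dominance assumption on $V$, it admits $\theta=0$, and it lets the diagonal entries of $\Omega_3-D_{M_2}$ have mixed signs. It also admits matrices $A$ with positive off-diagonal entries, which have no $M$-splitting.

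We turn to the AOR version. Write $A=D-L-U$, where $D=D_A$ and $L$, $U$ are strictly lower and strictly upper triangular. For $\alpha,\beta>0$, the NRATMAOR method of [7] is Algorithm 3.1 with

$$
M_1=\tfrac1\alpha(D-\beta L),\qquad N_1=\tfrac1\alpha\big[(1-\alpha)D+(\alpha-\beta)L+\alpha U\big],\qquad M_2=D-U,\qquad N_2=L .
$$

**Theorem 3.2.** *Let $A$ be an $H_+$-matrix, and put $\varrho=\rho\big(D^{-1}(|L|+|U|)\big)$ and $\kappa=\max\{\alpha,\beta\}$. Suppose that*

$$
2\Gamma+2\tau\Omega_2\le D\qquad\text{and}\qquad(1+2\tau)|1-\alpha|+2(1+\tau)\kappa\varrho<1. \tag{3.7}
$$

*Then, for any two initial vectors, the NRATMAOR method converges to the unique solution of LCP$(A,q)$.*

*Proof.* The derivation of (3.6) used only $D_{M_1},D_{M_2}>0$ and the $H$-compatibility of the second splitting, all of which hold here. Put $c=1-(1+2\tau)|1-\alpha|$, which is positive by (3.7). From (3.6) and the first inequality in (3.7),

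$$
\begin{aligned}
\alpha(\langle B\rangle-R)
&\ge cD-\big[\alpha+\beta+(1+2\tau)|\alpha-\beta|\big]\,|L|-2(1+\tau)\alpha\,|U|\\
&\ge cD-2(1+\tau)\kappa\,(|L|+|U|)=:cD(I-J),
\end{aligned}
$$

because $\alpha+\beta+|\alpha-\beta|=2\kappa$ and $|\alpha-\beta|\le\kappa$. We have $J\ge0$, and the second inequality in (3.7) says that $\rho(J)<1$. The vector $v=\sum_{k\ge0}J^ke$ is therefore well defined and positive, and $(I-J)v=e$. Hence (3.2) holds, and Lemma 2 applies. □

**Remark 3.2.** Theorem 3.2 contains [7, Theorem 3.2]. In our notation, that theorem assumes either

$$
\Omega_3\le D\le2\Omega-2\tau\Omega_2\qquad\text{or}\qquad2\Omega_4+2\tau\Omega_2\le D<\Omega_3 .
$$

Then $\Gamma=D-\Omega$ or $\Gamma=\Omega_4$, respectively, and the first inequality in (3.7) holds. The theorem also assumes one of eight conditions (i)–(viii). Each of them includes the second inequality in (3.7), solved for $\varrho$ or $\theta$ as follows.

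| Range | Second inequality in (3.7) | $\kappa=\alpha$ | $\kappa=\beta$ |
|---|---|---|---|
| $\theta\le1,\ \alpha\le1$ | $\varrho<\alpha/(2\kappa)$ | (i) | (iii) |
| $\theta\le1,\ \alpha>1$ | $\varrho<(2-\alpha)/(2\kappa)$ | (ii) | (iv) |
| $\theta>1,\ \alpha\le1$ | $\theta<(2-\alpha)/(2\kappa\varrho-2\alpha+2)$ | (v) | (vii) |
| $\theta>1,\ \alpha>1$ | $\theta<\alpha/(2\kappa\varrho+2\alpha-2)$ | (vi) | (viii) |

## 4. Numerical examples

The two examples below are evaluated by hand and play no part in the proofs. For computational experiments with the method, see [7, Section 4].

**Example 4.1.** ([2, 7]) Let $A\in\mathbb R^{m^2\times m^2}$ be block tridiagonal, with diagonal blocks $\mathrm{tridiag}(-a,\,4+\mu,\,-b)$, subdiagonal blocks $-aI$ and superdiagonal blocks $-bI$. Here $\mu>0$, and $(a,b)$ is $(1,1)$ or $(1.5,0.5)$. As in the experiments of [7], take

$$
M_1=D-L,\quad N_1=U,\quad M_2=A,\quad N_2=0,\quad\Omega_1=\Omega_3=D,\quad\Omega_2=\Omega_4=0 .
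$$

Then $\Gamma=0$, $\langle A\rangle e\ge\mu e$, $Le\le2ae$ and $Ue\le2be$. So (3.5) holds with $v=e$ whenever $0\le\theta<1+\mu/(2b)$. Since $\langle B\rangle=2D-L$ and $R=L+2(1+\tau)U$, the factor in (3.3) satisfies

$$
\lambda\le\frac{a+2(1+\tau)b}{4+\mu-a}<1
$$

for every $m$. This range of $\theta$ contains all the experimentally optimal values in [7, Tables 1 and 2]. The bound guarantees convergence for those values, but it does not explain the speed-up observed there for $\theta>1$.

**Example 4.2.** Let $n=1$, $A=M_1=M_2=q=1$ and $N_1=N_2=0$. Take $\Omega_1=1$, $\Omega_2=0$, $\Omega_3=1+\gamma$ and $\Omega_4=\gamma\ge0$. The iteration becomes

$$
2z^{k+1}=|\gamma(z^{k-1}-z^k)+1|-1,
$$

and (3.5) reads $\gamma<1$. For $\gamma=1$, the sequence $z^k=(-1)^k/2$ satisfies the recursion and does not converge. Thus the strict inequality in (3.5) cannot be replaced by a weak one.

## 5. Conclusions

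The convergence theorems of Yu, Zhang, Chen and Han for $H_+$-matrices follow from the matrix inequality (3.6) and the one-row estimate of Lemma 2. Under their hypotheses, and under the slightly weaker ones of Theorems 3.1 and 3.2, this argument proves unique solvability, global convergence and an explicit error bound together. The conditions are sufficient ones, and the optimal choice of the parameters is not addressed here.

## References

1. R. W. Cottle, J. S. Pang, R. E. Stone, *The linear complementarity problem*, San Diego: Academic Press, 1992.
2. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
3. S. L. Wu, C. X. Li, Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems, *J. Comput. Appl. Math.*, **302** (2016), 327–339.
4. D. K. Li, L. Wang, Y. Y. Liu, A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems, arXiv:2012.00214, 2020.
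5. Z. Z. Bai, P. L. Tong, Iterative methods for linear complementarity problem, *J. UEST China*, **22** (1993), 420–424.
6. S. L. Wu, C. X. Li, A class of new modulus-based matrix splitting methods for linear complementarity problem, *Optim. Lett.*, **16** (2022), 1427–1443.
7. D. Yu, Y. Zhang, C. Chen, D. Han, A new relaxed acceleration two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems, *AIMS Math.*, **8** (2023), 13368–13389.
8. S. Q. Shen, T. Z. Huang, Convergence and comparison theorems for double splittings of matrices, *Comput. Math. Appl.*, **51** (2006), 1751–1760.
9. J. G. Hu, Estimates of $\|B^{-1}A\|_\infty$ and their applications, *Math. Numer. Sin.*, **3** (1982), 272–282.
10. A. K. S. Sengar, B. Kumar, Deepmala, Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method, arXiv:2609.11949, 2026.
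11. J. M. Varah, A lower bound for the smallest singular value of a matrix, *Linear Algebra Appl.*, **11** (1975), 3–5.
12. L. B. Ćirić, S. B. Prešić, On Prešić type generalization of the Banach contraction mapping principle, *Acta Math. Univ. Comenianae*, **76** (2007), 143–147.
13. A. K. S. Sengar, B. Kumar, Deepmala, Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems, arXiv:2612.14507, 2026.
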